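# A SHARP GROWTH CONDITION FOR THE SELF-ADAPTIVE LQP PREDICTION-CORRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Logarithmic-Quadratic Proximal (LQP) prediction-correction method of He, Liao and Yuan converges on solvable continuous monotone complementarity problems if its step sizes stay away from zero. This paper determines when that hypothesis can be dropped for the self-adaptive step rule with which the method is implemented. Convergence holds for all mappings of a prescribed growth if and only if the growth is linear. This follows from a necessary and sufficient condition for a general family of step rules. Failure already occurs for quadratic mappings: on an open set of problems of linear optimization over an ellipsoid, the method applied to the optimality system converges to a non-solution. We also give a two-path traffic network, with one quartic link and two constant link costs differing by $2\delta\le 0.02$, on which the residual does not drop below its initial value for $e^{1.25/\delta}$ iterations. With one safeguard added, $O(\delta^{-2})$ iterations halve it.

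*Mathematics subject classification:* 65K15, 90C33

*Key words:* Logarithmic-Quadratic proximal method, Nonlinear complementarity problems, Self-adaptive step size, Counterexample, Lower bound

## 1. Introduction

Given $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

The LQP method of Auslender, Teboulle and Ben-Tiba [1] reduces (1.1) to a sequence of nonlinear systems with positive solutions. He, Liao and Yuan [5] turned it into an explicit prediction-correction method, whose correction step was later refined in [7]. By [5, Theorem 4.1], the method converges for continuous monotone $F$, provided that a solution exists and the step sizes satisfy

$$\inf_k\beta_k>0. \tag{1.2}$$

The algorithm implemented in [5, Section 5.1] chooses its own step sizes. It computes a ratio $r$, which is essentially the trial step times a secant slope of $F$. A rejected step is multiplied by $0.8/r$, and an accepted step with $r\le0.5$ is multiplied by $0.7/r$ for the next iteration. We call this the *HLY rule*. It gives (1.2) when $F$ is globally Lipschitz continuous, but the test problems in [5] are quartic. Since the iterates are always bounded, one might expect local smoothness to be enough.

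Results for related methods support that expectation. Secant estimates were used to reduce extragradient steps by Khobotov [6] and Marcotte [9], and He and Liao [4] also let the steps increase. Armijo-type searches need only continuity [12, 13]. Adaptive methods for locally Lipschitz mappings are analyzed in [8, 10, 11]. For minimization with Lipschitz gradients, reduction factors that depend on the violation of the test are studied in [3]. These works give sufficient conditions for particular rules. The closest negative result known to us is the cycle of the Barzilai–Borwein method found by Burdakov, Dai and Huang [2], in which long secant steps are taken without any test. In the method of [5], by contrast, every step is tested and every iteration moves closer to every solution.

In this paper we show that the expectation is false, and we find the exact limit of the method.

- Theorem 4.1 characterizes the step rules, within a general family, that converge for all mappings of a given growth. The HLY rule does so exactly when the growth is linear, in which case no Lipschitz condition is needed.
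- Theorem 5.1 shows that the HLY rule can converge to a non-solution when $F$ is quadratic, the lowest possible degree. The examples are optimality systems for linear optimization over an ellipsoid. The failure survives small changes of the objective, the ellipsoid and the starting point.
- Theorem 5.2 gives an exponential lower bound in the traffic model of [5], on a network with one quartic and two constant link costs.

These results do not contradict [5, Theorem 4.1], which assumes (1.2). They rest on the fact that the *rejected* trial points need not be bounded. A small local slope produces a long trial step, which meets a large slope far away and is replaced by a tiny step. That step measures the small local slope again.

Section 2 states the method, and Section 3 collects its basic properties. The convergence criterion is proved in Section 4. Section 5 treats polynomial and traffic problems, and Section 6 concludes. As in [5], we assume throughout:

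**A1.** $F$ is continuous and monotone on $R^n_+$.

**A2.** The solution set $\mathcal X^*$ of (1.1) is nonempty.

## 2. The Self-Adaptive Method

We use the parameters of [5], namely $\mu=0.01$, $\eta=0.95$ and $\gamma=1.8$, and we put $\kappa=\sqrt{1-\mu^2}$. For $x>0$ and $q\in R^n$, let $P(x,q)$ be the unique positive solution $x'$ of the LQP equations

$$(x'_j-x_j)(1+\mu x_j/x'_j)=-q_j,\qquad j=1,\dots,n. \tag{2.1}$$

If $x>0$ is not a solution of (1.1) and $\beta>0$, define

$$\tilde x=P(x,\beta F(x)),\qquad L(x,\beta)=\frac{\|F(\tilde x)-F(x)\|}{\|\tilde x-x\|},\qquad r(x,\beta)=\frac{\beta L(x,\beta)}{\kappa}. \tag{2.2}$$

The residual $e(x)=\min\{x,F(x)\}$ vanishes exactly on $\mathcal X^*$.

A *step rule* is a pair of nonincreasing functions

$$\chi:(\eta,\infty)\to(0,1),\qquad \psi:(0,0.5]\to[1,\infty),$$

with $\sup\chi<1$ and $\psi$ continuous. It defines the following method.

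**Step 0.** Choose $x^0>0$ and a first trial step $b_0>0$. Set $k=0$.

**Step 1.** Stop if $e(x^k)=0$.

**Step 2 (Prediction).** Set $\beta:=b_k$. While $r(x^k,\beta)>\eta$, replace $\beta$ by $\beta\chi(r(x^k,\beta))$. Denote the accepted values by $\beta_k$, $\tilde x^k$ and $r_k$.

**Step 3 (Correction).** With $\xi^k=\beta_k(F(\tilde x^k)-F(x^k))$, set

$$\tau_k=\frac{\gamma(1-\mu)}{(1+\mu)^2}\cdot\frac{\|x^k-\tilde x^k\|^2+(x^k-\tilde x^k)^T\xi^k}{\|x^k-\tilde x^k+\xi^k/(1+\mu)\|^2},\qquad x^{k+1}=P\big(x^k,\tau_k\beta_kF(\tilde x^k)\big). \tag{2.3}$$

**Step 4.** Set $b_{k+1}=\beta_k\psi(r_k)$ if $0<r_k\le0.5$, and $b_{k+1}=\beta_k$ otherwise. Increase $k$ and return to Step 1.

**Remark 1.** The HLY rule is $\chi(r)=0.8/r$, $\psi(r)=0.7/r$. Its reduced and enlarged steps are, respectively,

$$0.8\kappa/L(x^k,\beta)\qquad\text{and}\qquad 0.7\kappa/L(x^k,\beta_k). \tag{2.4}$$

The formula in [5] is undefined for $r_k=0$, a case that never occurs in our examples. The experiments in [5] use $x^0=(1,\dots,1)^T$ and $b_0=1$. We call this the *default start*.

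**Remark 2.** For $s>0$, replacing $(F,b_0)$ by $(sF,b_0/s)$ does not change the iterates.

**Remark 3.** All statements concern exact arithmetic and stopping tolerance zero. We say that the method *succeeds* if it stops at a solution or converges to one.

## 3. Basic Properties of the Generated Sequence

We begin with estimates for one coordinate of (2.1). Write $q_+=\max\{q,0\}$.

**Lemma 3.1** *Let $x>0$ and $q$ be scalars. Then $x'=P(x,q)$ is strictly decreasing in $q$, and*

$$\frac{|q|}{1+\mu}\le x'-x\le|q|\quad(q\le0);\qquad 0<x-x'\le\frac q{1+\mu},\quad x'\le\frac{x^2}q\quad(q>0). \tag{3.1}$$

*For all $q$,*

$$|x'-x|\ge\tfrac12|\min\{x,q\}|,\qquad |x'-x-(-q)_+|\le x, \tag{3.2}$$

$$(1+\mu)(x'-x)=-q+\mu(x'-x)^2/x'. \tag{3.3}$$

*Proof.* The left side of (2.1) equals $x'-(1-\mu)x-\mu x^2/x'$, which increases with $x'$. Rearranging (2.1) gives (3.3).

If $q\le0$, then $x'\ge x$ and $1<1+\mu x/x'\le1+\mu$. Also $x'-x+q=-\mu x(x'-x)/x'\in[-\mu x,0]$. These facts give the assertions for $q\le0$.

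If $q>0$, then $0<x'<x$, so $1+\mu x/x'>1+\mu$ and $qx'=(x-x')(x'+\mu x)\le x^2$. Finally, either $x-x'\ge x/2$, or $x/x'<2$ and hence $x-x'\ge q/2$. $\square$

The next result is quoted from [5, Theorem 3.2]. It does not need (1.2).

**Lemma 3.2** *There is a constant $c_0>0$, depending only on $\mu,\eta,\gamma$, such that every iteration satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-c_0\|x^k-\tilde x^k\|^2,\qquad\forall x^*\in\mathcal X^*. \tag{3.4}$$

**Lemma 3.3** *If $r_k\le10^{-3}$, then $1.74\le\tau_k\le1.76$.*

*Proof.* The first factor in (2.3) equals $1.7468\ldots$. Since $\|\xi^k\|\le r_k\|x^k-\tilde x^k\|$, the second lies between $(1-r_k)/(1+r_k)^2$ and $(1+r_k)/(1-r_k)^2$. $\square$

**Lemma 3.4** *Let $K\subset R^n_+$ be compact and disjoint from $\mathcal X^*$. There are $c_1,M>0$ and $\beta_*\in(0,1]$ such that, for all positive $x\in K$ and all $\beta>0$,*

$$c_1\min\{\beta,1\}\le\|\tilde x-x\|\le M\beta,$$

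*and $r(x,\beta)\le\eta$ whenever $\beta\le\beta_*$.*

*Proof.* Lemma 3.1 gives

$$\tfrac12\min\{\beta,1\}\|e(x)\|\le\|\tilde x-x\|\le\beta\|F(x)\|. \tag{3.5}$$

The first assertion follows by compactness. For $\beta\le1$ we then have $r(x,\beta)\le\|F(\tilde x)-F(x)\|/(\kappa c_1)$. This tends to zero with $\beta$, uniformly in $x$, because $F$ is uniformly continuous on bounded sets. $\square$

Taking $K=\{x^k\}$ shows that the loop in Step 2 is finite.

**Lemma 3.5** *If the method does not succeed, then the closure of $\{x^k\}$ is compact and disjoint from $\mathcal X^*$, and $\beta_k\to0$.*

*Proof.* By (3.4) the sequence is bounded, and it converges to any cluster point that is a solution. This proves the first assertion. Inequality (3.4) also gives $\|x^k-\tilde x^k\|\to0$, so $\beta_k\to0$ by Lemma 3.4. $\square$

## 4. Convergence of the Self-Adaptive Method

A *growth function* is a continuous function $g:[1,\infty)\to[1,\infty)$ such that $g(t)/t$ is nondecreasing. We say that $F$ *has growth $g$* if, for some $C_0\ge1$,

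$$\|F(x)\|\le C_0\,g\big(C_0(1+\|x\|)\big),\qquad\forall x\in R^n_+. \tag{4.1}$$

**Theorem 4.1** *For a step rule $(\chi,\psi)$ and a growth function $g$, the following are equivalent.*

*(a) The method succeeds in every dimension, from every $x^0>0$ and $b_0>0$, for every $F$ of growth $g$ satisfying A1 and A2.*

*(b) Either $\psi$ is bounded, or*

$$\inf_{t\ge1}\ t\,\chi\big(Cg(Ct)\big)>0\qquad\text{for every }C\ge1. \tag{4.2}$$

*If (b) fails, there is a continuous strictly increasing $F:R_+\to R$ of growth $g$, having a zero, for which the iterates from the default start converge to a non-solution.*

*Proof.* **Sufficiency.** Assume (b), and suppose that the method does not succeed. By Lemma 3.5, $\beta_k\to0$, and Lemma 3.4 applies to the closure $K$ of $\{x^k\}$. In particular, every rejected step exceeds $\beta_*$.

If $\psi$ is bounded, the usual line search argument applies. We have $b_k\to0$, so eventually no step is rejected. Then $\beta_{k+1}=b_{k+1}\ge\beta_k$ for all large $k$, a contradiction.

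Now assume (4.2). Let $\beta$ be a step rejected at an iterate $x$, and put $t=\beta/\beta_*\ge\max\{1,\beta\}$ and $s=\|\tilde x-x\|$. Then $c_1\beta_*\le s\le Mt$. Since $K$ is bounded and $s$ is bounded away from zero, (4.1) gives a constant $C_1$ with $C_1s\ge1$ and

$$\|F(\tilde x)-F(x)\|\le C_1g(C_1s).$$

As $g(t)/t$ is nondecreasing,

$$r(x,\beta)\le\frac{tC_1}{\kappa}\cdot\frac{g(C_1s)}{s}\le\frac{C_1}{\kappa M}\,g(C_1Mt)\le Cg(Ct),$$

with $C\ge1$ independent of $x$ and $\beta$. The reduced step is therefore at least $\beta_*t\chi(Cg(Ct))$, which by (4.2) is at least a constant $\beta_{\min}>0$. Hence $\beta_{k+1}\ge\min\{\beta_k,\beta_{\min}\}$ for all $k$, again a contradiction.

**Necessity.** Suppose that $\psi$ is unbounded and that the infimum in (4.2) vanishes for some $C$. The function $t\chi(Cg(Ct))$ has a positive lower bound on each bounded interval, so

$$\liminf_{t\to\infty}\ t\chi(Cg(Ct))=0. \tag{4.3}$$

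Set $F(1)=-1/8$, and $F(x)=Cg(17Cx)$ for $x\ge2$. We define $F$ along the iterates, maintaining the following statement:

> $F$ is defined on $[1,x^k]\cup[2,\infty)$, where $x^k\le\frac32-2^{-k-1}$. On $[1,x^k]$ it is continuous and piecewise affine, with slopes in $(0,10^{-4}]$. Using only these values of $F$, the method has reached a trial step $\beta\le2^{-k}$ in iteration $k$.

This holds for $k=0$, with $x^0=1$ and $\beta=b_0=1$. It implies $-1/8\le F\le-1/16$ on $[1,x^k]$.

For $m\in(0,10^{-4}]$, complete iteration $k$ using the function $\ell(x)=F(x^k)+m(x-x^k)$. The ratio is $\beta m/\kappa\le10^{-3}$, so $\beta$ is accepted. By (3.1),

$$(1-m\beta)|F(x^k)|\le-\ell(\tilde x^k)\le|F(x^k)|.$$

Lemmas 3.1 and 3.3 now give

$$x^k<\tilde x^k<x^{k+1}\le x^k+1.76\beta/8\le\tfrac32-2^{-k-2}.$$

The next trial step is $t=\beta\psi(\beta m/\kappa)$. Since $\psi$ is continuous and unbounded, $t$ takes every sufficiently large value as $m$ varies. By (4.3) we can fix $m$ so that

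$$t\ge17,\qquad t\chi(Cg(Ct))\le2^{-k-1}.$$

Define $F=\ell$ on $[x^k,x^{k+1}]$. This interval contains $\tilde x^k$, so the computation above is an iteration for $F$.

By (3.1), the first trial of iteration $k+1$ moves to the right by a distance in $[t/17,t/8]$. It lands in $[2,\infty)$, at a point where $F\ge Cg(Ct)$. Its ratio is therefore at least $Cg(Ct)>\eta$. The trial is rejected, and the reduced step is at most $t\chi(Cg(Ct))\le2^{-k-1}$. This completes the induction.

The iterates increase to a limit $x^\infty\le3/2$. Put $F(x^\infty)=\lim F(x^k)\le-1/16$, interpolate linearly on $[x^\infty,2]$, and extend $F$ to $[0,1]$ with slope one. Then $F$ is continuous, strictly increasing and of growth $g$. The only solution of (1.1) is the zero of $F$ in $(x^\infty,2)$. $\square$

**Corollary 4.1** *Consider all problems satisfying A1 and A2, and all starts.*

*(i) The HLY rule succeeds for all $F$ of growth $g$ if and only if $g(t)=O(t)$.*

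*(ii) Let $0<s\le1\le p$. The rule $\chi(r)=0.8r^{-s}$, $\psi(r)=0.7/r$ succeeds for all $F$ of growth $t^p$ if and only if $s\le1/p$.*

*(iii) A step rule succeeds for all $F$, without a growth restriction, if and only if $\sup\psi<\infty$ or $\inf\chi>0$.*

*Proof.* For (i) and (ii), substitute in (4.2). For (iii), note that every continuous $F$ has growth

$$g(t)=t\big(1+\max\{\|F(x)\|:x\ge0,\ \|x\|\le t\}\big),$$

and that $\inf\chi>0$ implies (4.2). If $\inf\chi=0$, choose a growth function with $\chi(g(j))\le j^{-2}$ for all integers $j\ge1$. Then (4.2) fails. $\square$

## 5. Polynomial Problems and Network Equilibrium

The mapping in Theorem 4.1 was built around one trajectory. We now show that the HLY rule also breaks down on problems of standard form. That rule is used throughout this section, except in Remark 4.

### 5.1 Convergence to non-solutions

The mechanism is easiest to see in one variable.

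**Example 1.** *Let $F(x)=0.01\big((x-1.1)^3-1\big)$, so that $\mathcal X^*=\{2.1\}$. From the default start, the iterates increase and remain below $1.1$.*

By Remark 2 we may drop the factor $0.01$ and take $b_0=0.01$. Suppose that $u=1.1-x^k\in(0,0.1]$ and that iteration $k$ reaches a trial step $\beta\le u/10$, as it does for $k=0$.

On $[x^k,1.1]$ we have $-1.001\le F\le-1$. Hence $\tilde x<1.1$, $0<L\le3u^2$ and $r\le10^{-3}$. The step is accepted, and $u^+=1.1-x^{k+1}\in[0.8u,u)$.

By (2.4) and (3.1), the next trial moves a distance $D\ge0.23/u^2$. Every secant slope of the cubic over an interval of length $D$ is at least $D^2/4$. So this trial is rejected and replaced by a step of at most $61u^4\le u^+/10$. The claim follows by induction.

Example 1 depends on a zero of $F'$, which a perturbation can remove. In optimality systems, small slopes arise in a stable way. Consider

$$\max\ c^Ty\quad\text{subject to}\quad G(y):=\tfrac12(y-\bar y)^TQ(y-\bar y)-R\le0,\quad y\in R^m_+, \tag{5.1}$$

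where $Q$ is symmetric positive definite, $\bar y>0$ and $R>0$. With a multiplier $z$ and $x=(y,z)$, the Karush–Kuhn–Tucker system is the NCP for the quadratic mapping

$$F(y,z)=\big(-c+zQ(y-\bar y),\ -G(y)\big). \tag{5.2}$$

A1 holds because the Lagrangian is convex-concave for $z\ge0$. A2 follows from compactness and Slater's condition.

**Theorem 5.1** *Apply the method with the HLY rule to (5.2), where $m\ge2$.*

*(i) Suppose that*

$$\|c\|\;c_+^TQc_+>50\,\|c_+\|\;c^TQc. \tag{5.3}$$

*Then the iterates converge to a non-solution for all $(x^0,b_0)$ in a nonempty open set.*

*(ii) There is a nonempty open set of data $(c,Q,\bar y,R)$ for which this happens from every start in a neighborhood of the default start.*

By Remark 2 we may divide $c$, $Q$ and $R$ by $\|c\|$, so assume $\|c\|=1$. Put

$$a=c^TQc,\qquad \hat a=c_+^TQc_+/\|c_+\|>50a,\qquad w=y-\bar y,\qquad p=-c^TQw.$$

A *state* consists of an iterate and its first trial step. Let $T_\varepsilon$ be the set of states $(y,z,b)$ with

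$$p>0,\qquad \|w\|+2p/a\le\varepsilon,\qquad 0<z\le\varepsilon p^2,\qquad \tfrac12\le bp\le1. \tag{5.4}$$

**Lemma 5.1** *For sufficiently small $\varepsilon>0$, one iteration maps $T_\varepsilon$ into itself, and from every state in $T_\varepsilon$ the iterates converge to a non-solution. The same $\varepsilon$ works for all nearby $(c,Q,\bar y)$ with $\|c\|=1$, and for all $R$ above a given positive bound.*

*Proof.* All constants in $O(\cdot)$ are uniform over these data and over $T_\varepsilon$. The symbol $\Delta$ denotes the change from the iterate to a trial point. Note that $p=O(\varepsilon)$. For small $\varepsilon$, the components of $y$ are bounded away from zero, and $-G\ge R/2$ within distance $O(\varepsilon)$ of $\bar y$. In particular, every trial has $0<\tilde z<z$.

*First trial.* By (3.2), $\Delta y=bc_++O(1)$, where $1/b=O(\varepsilon)$. Hence

$$\Delta G=w^TQ\Delta y+\tfrac12\Delta y^TQ\Delta y=\tfrac12b^2c_+^TQc_+\,(1+O(\varepsilon)).$$

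The first block of $F$ changes by $O(zb)=O(1)$. Thus $L=\frac12b\hat a(1+O(\varepsilon))$, and the trial is rejected. By (2.4) and (5.4), the reduced step satisfies

$$1.5\,p/\hat a\le\beta\le3.3\,p/\hat a,\qquad\text{so}\qquad a\beta\le0.066\,p. \tag{5.5}$$

*Second trial.* By (3.1) and (3.3), $\Delta y=\frac{\beta}{1+\mu}(c+O(p))$. Since $\|w\|\le\varepsilon$,

$$-\Delta G=\frac\beta{1+\mu}\Big(p-\frac{a\beta}{2(1+\mu)}+O(\varepsilon p)\Big).$$

Both $z$ and the first block of $F$ change by $O(z)=O(\varepsilon\beta p)$. With (5.5), this gives

$$0.95p\le L\le1.01p,\qquad 0<r=O(p^2).$$

The trial is accepted, Lemma 3.3 applies, and the enlarged step $b^+$ satisfies $0.69\le b^+p\le0.74$.

*Correction.* The first block of $F(\tilde x)$ is $-c+O(z)$. Therefore

$$y^+-y=\frac{\tau\beta}{1+\mu}(c+O(p)),\qquad p-p^+=\frac{\tau\beta}{1+\mu}(a+O(p)).$$

For small $\varepsilon$ it follows that

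$$0.88p\le p^+<p,\qquad \|y^+-y\|\le2(p-p^+)/a. \tag{5.6}$$

Hence $\|w\|+2p/a$ does not increase, and $b^+p^+\in[0.6,0.74]$. By (3.1) and (5.5),

$$z^+\le\frac{2z^2}{\tau\beta R}=z\cdot O(\varepsilon p)\le\frac z2\le\varepsilon(p^+)^2.$$

So the new state lies in $T_\varepsilon$.

Summing (5.6) shows that $y^k$ converges to some $y^\infty$ with $\|y^\infty-\bar y\|\le\varepsilon$, and $z^k\to0$. At the limit, $y^\infty>0$ and the first block of $F$ equals $-c\ne0$. The limit is thus not a solution. $\square$

*Proof of Theorem 5.1.* Take $w$ to be a small negative multiple of $c$, then $b=0.7/p$ and $z$ small. All inequalities in (5.4) are strict, so $T_\varepsilon$ has nonempty interior. This proves (i).

For (ii), let $\mathbf 1$ be the vector of ones and take

$$c=(1,-1,0,\dots,0)^T/\sqrt2,\qquad a=1/200,\qquad Q=I-(1-a)cc^T.$$

Then $Qc=ac$ and $\hat a>\sqrt2/4>50a$. Fix $\varepsilon$ from Lemma 5.1 for data near $(c,Q,\mathbf 1)$ and $R\ge1$. For small $t>0$, set

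$$\bar y=\mathbf 1+tc,\qquad R=t^{-5},\qquad (y^0,z^0)=(\mathbf 1,1),\qquad b_0=t^2.$$

In the first trial, $\Delta y=O(t^2)$, and $\tilde z\le2t^3$ by (3.1). The first block of $F$ changes by $atc+O(t^4)$, and the second by $O(t^3)$. Thus $L=at+O(t^3)$ and $0<r=O(t^3)$, so the trial is accepted. After the correction,

$$\|w^1\|=O(t),\qquad p^1=at+O(t^2),\qquad 0<z^1\le2t^3,\qquad b_1p^1=0.7\kappa+O(t).$$

Fix $t$ so small that this state satisfies (5.4) strictly.

The first iteration depends continuously on the data and the start, because $0<r_0<0.5$. Hence Lemma 5.1 also applies to all nearby data and starts. Finally, multiplying $c$, $Q$ and $R$ by $t^2$ turns $b_0$ into $1$. Since the normalization by $\|c\|$ is continuous, (ii) follows. $\square$

Affine mappings have linear growth. By Corollary 4.1, degree two is therefore the lowest at which the HLY rule can fail.

### 5.2 A lower bound for network equilibrium problems

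In the traffic model of [5, Section 5.2], $x$ is the vector of path flows and

$$F(x)=A\,t(A^Tx)-B\lambda(B^Tx). \tag{5.7}$$

Here $A$ and $B$ are the path-link and path-O/D incidence matrices, $t$ gives the link costs, and $\lambda_\omega(d)=-m_\omega d_\omega+q_\omega$ is the disutility of the O/D pair $\omega$.

**Example 2.** Link 1 leads from the origin to a junction. Two parallel links, 2 and 3, lead from there to the destination. For $0<\delta\le0.01$, let

$$t_1=1+f_1^4/80,\qquad t_2=1-\delta,\qquad t_3=1+\delta,\qquad \lambda(d)=2.4-0.1d,$$

where $f_1$ is the flow on link 1. For the paths $\{1,2\}$ and $\{1,3\}$, (5.7) becomes

$$F(x)=\big(h(x_1+x_2)-\delta,\ h(x_1+x_2)+\delta\big),\qquad h(f)=\frac{f^4}{80}+\frac f{10}-\frac25. \tag{5.8}$$

This mapping is monotone, $h(2)=0$, and $0.5\le h'\le0.51$ on $[2,2+\delta^2]$. The unique solution is $(h^{-1}(\delta),0)$, at distance less than $1.5$ from $(1,1)$.

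**Theorem 5.2** *In Example 2, the iterates generated by the HLY rule from the default start satisfy*

$$x^k_2\ge\tfrac12\quad\text{and}\quad\|e(x^k)\|_\infty\ge\|e(x^0)\|_\infty=\delta\qquad\text{for all }k<e^{1.25/\delta}.$$

*For $\delta=0.01$, this covers more than $10^{54}$ iterations.*

Write $u=x_1+x_2-2$ and $\theta=u/\delta^2$, and likewise for other points. We first estimate a short step.

**Lemma 5.2** *Let $x_1\ge1$, $x_2\ge\frac12$, $0<\sigma\le2$, $0\le H\le\delta^2/10$, and $x'=P\big(x,\sigma(H-\delta,H+\delta)\big)$. Then $x_1'-x_1$ and $x_2-x_2'$ lie in $[0.98\sigma\delta,\sigma\delta]$, and*

$$1.01(u'-u)=-2\sigma H+E,\qquad 0<E=\mu\sum_{i=1}^2\frac{(x_i'-x_i)^2}{x_i'}\le0.031\sigma^2\delta^2. \tag{5.9}$$

*Proof.* Since $H\le\delta/1000$, (3.1) gives both bounds for $x_1'-x_1$, and also $x_2-x_2'\le\sigma\delta\le0.02$. Thus $x_2'\ge0.48$ and $x_2/x_2'\le1.05$, and the remaining bound follows from (2.1). Summing (3.3) over both coordinates gives (5.9). $\square$

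Call a state $(x,b)$ *slow* if

$$x_1\ge1,\qquad \tfrac12\le x_2\le1,\qquad 0<\theta\le0.1,\qquad b\ge1/(\theta\delta).$$

**Lemma 5.3** *For an iteration from a slow state, the number $\sigma=\tau\beta$ and the new iterate satisfy*

$$\sigma\le88\theta^3,\qquad \theta^+\le(1-0.9\sigma)\theta,\qquad 0<x_2-x_2^+\le\sigma\delta. \tag{5.10}$$

*The new state is slow unless $x_2^+<\frac12$.*

*Proof.* Put $H=h(2+u)\in[0.5u,0.51u]$.

*First trial.* By (3.1), $x_1$ increases by $D\ge0.98b\delta\ge0.98/\theta\ge9.8$, while $x_2$ decreases by at most $1$. So $\|\tilde x-x\|\le D+1$, and the total flow at $\tilde x$ is at least $D+1$. Hence

$$L\ge\frac{\sqrt2\,(h(D+1)-H)}{D+1}\ge\frac{\sqrt2\,(D+1)^3}{80}\ge\frac{0.016}{\theta^3}.$$

The trial is rejected, and the reduced step satisfies $\beta\le50\theta^3\le\theta/2$.

*Second trial.* Lemma 5.2 applies with step $\beta$, and $E\le0.016\beta u$. Thus $0.97\beta u\le u-\tilde u\le1.01\beta u$. It follows that $0.94u\le\tilde u<u$ and

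$$0<L\le\frac{0.51\cdot1.01\,\beta u}{0.98\,\beta\delta}\le0.53\,\theta\delta.$$

So $0<r\le10^{-3}$, the trial is accepted, and $b^+\ge1.3/(\theta\delta)$.

*Correction.* Lemma 3.3 gives $\sigma\le88\theta^3\le0.88\theta\le0.088$. Apply Lemma 5.2 with step $\sigma$ and with $h(2+\tilde u)\in[0.47u,0.51u]$ in place of $H$. Now $E\le0.028\sigma u$, so

$$0.9\sigma u\le u-u^+\le1.01\sigma u.$$

Together with the coordinate bounds of Lemma 5.2, this proves (5.10). It also gives $\theta^+\ge0.91\theta$, and hence $b^+\ge1/(\theta^+\delta)$. $\square$

*Proof of Theorem 5.2.* We first show that $(x^1,b_1)$ is slow. At $x^0=(1,1)$, apply Lemma 5.2 with $H=0$ and $\sigma=1$. Since $\tilde x_1\ge1$ and $\tilde x_2\ge0.99$, the formula for $E$ gives $0<\tilde u\le0.02\delta^2$. Therefore

$$0<h(2+\tilde u)\le0.0102\,\delta^2,\qquad 0<L\le0.011\,\delta.$$

The trial is accepted with $r_0\le10^{-3}$, and $b_1\ge60/\delta$.

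In the correction, $\sigma=\tau_0\in[1.74,1.76]$, and both coordinates of $x^1$ lie in $[0.98,1.02]$. The terms in (5.9) thus satisfy

$$0.057\delta^2\le\frac{0.02\,(0.98\cdot1.74\,\delta)^2}{1.02}\le E\le0.097\delta^2,\qquad 0<2\sigma h(2+\tilde u)\le0.036\delta^2.$$

Hence $0.02\le\theta_1\le0.1$, and $(x^1,b_1)$ is slow.

Let $N$ be the first index with $x_2^N<\frac12$, or $N=\infty$ if there is none. By Lemma 5.3, the states with $1\le k<N$ are slow. For $0\le k<N$ we therefore have $x_2^k\ge\frac12$ and $F_2(x^k)\ge\delta$, so $\|e(x^k)\|_\infty\ge\delta$.

It remains to bound $N$ when it is finite. Put $\sigma_k=\tau_k\beta_k$ and $S_k=\sum_{j=1}^{k-1}\sigma_j$. For $1\le k<N$, (5.10) gives

$$\theta_k\le0.1\,e^{-0.9S_k},\qquad \sigma_k\le0.088\,e^{-2.7S_k}.$$

Using $e^s-1\le2s$ on $[0,1]$, we obtain

$$e^{2.7S_{k+1}}-e^{2.7S_k}\le5.4\,\sigma_ke^{2.7S_k}\le1.$$

Hence $e^{2.7S_N}\le N$. On the other hand, $\delta S_N\ge x_2^1-x_2^N>0.48$. Thus $N>e^{1.296/\delta}$. $\square$

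**Remark 4.** The delay is caused by the step rule. Take instead $\chi(r)=\max\{0.8/r,\,0.1\}$ and leave everything else unchanged. By (3.4) and (3.5), the iterates and all trial points with $\beta\le1$ lie in a bounded set independent of $\delta$. On this set, (5.8) has a Lipschitz constant $\Lambda$ independent of $\delta$. Every step up to $\min\{1,0.9/\Lambda\}$ is accepted, so $\beta_k\ge0.1\min\{1,0.9/\Lambda\}$. Summing (3.4) and using (3.5) gives $\min_{k<N}\|e(x^k)\|=O(N^{-1/2})$, uniformly in $\delta$. The residual is therefore halved within $O(\delta^{-2})$ iterations.

Example 2 uses links of constant cost. For comparison, strongly monotone costs keep the HLY rule convergent, however fast they grow.

**Proposition 5.1** *Let (5.7) satisfy A1 and A2, with $t$ continuous and strongly monotone and all $m_\omega>0$. Then the method with the HLY rule succeeds from every start.*

*Proof.* Write $F(x)=V^TW(Vx)$, where $Vx=(A^Tx,B^Tx)$ and $W=(t,-\lambda)$ is strongly monotone with some modulus $\nu>0$. Suppose that the method does not succeed, and put $s^k=x^k-\tilde x^k$. For large $k$, (2.1) and Lemmas 3.4 and 3.5 give

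$$W(Vx^k)^TVs^k=F(x^k)^Ts^k\ge\|s^k\|^2/\beta_k\ge c_1\|s^k\|.$$

Since $W(Vx^k)$ is bounded, $\|Vs^k\|\ge c_2\|s^k\|$ for some $c_2>0$. Strong monotonicity then yields $L(x^k,\beta_k)\ge\nu c_2^2$. By (2.4), the trial steps are bounded, and so are the trial points.

Every rejected trial has $\|\tilde x-x^k\|\ge c_1\beta_*$, so the slopes $L$ of rejected trials are bounded. By (2.4), all reduced steps are at least some $\beta_{\min}>0$. Hence $\beta_{k+1}\ge\min\{\beta_k,\beta_{\min}\}$, which contradicts $\beta_k\to0$. $\square$

## 6. Conclusion

For the algorithm implemented in [5], the hypothesis $\inf\beta_k>0$ can be replaced by linear growth of $F$, and by no weaker growth bound of the form (4.1). Beyond linear growth, the algorithm can converge to non-solutions on an open set of quadratic optimality systems, and it can be exponentially slow on a two-path traffic network. In these examples each iteration after the first rejects only one trial step, so a small count of trial steps does not reveal the failure.

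Within the family of rules considered, bounding either the enlargement or the reduction is necessary and sufficient for convergence under A1 and A2 alone. We leave open whether the unmodified rule converges, however slowly, on every solvable traffic problem with separable convex polynomial costs.
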